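\documentclass[11pt]{article}
\usepackage{fullpage,mathtools,amsfonts,amsthm,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\eps}{\epsilon}
\newcommand{\est}{\textsf{DitherEst}}
\newcommand{\ind}[1]{\mathbb{I}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\med}{median}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Learning from Untrusted Batches with a Median of Medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiao and Valiant proved that a distribution $p$ on $n$ elements can be learned to the optimal error $O(\eta+\eps/\sqrt{k})$ from batches of $k$ samples, when an $\eps$ fraction of the batches is adversarial and each of the others comes from a distribution within distance $\eta$ of $p$. We give a self-contained proof of this theorem in about a page. To estimate the mass of a set, add uniform noise on $[-1,1]$ to the indicator of each sample, take the median within each batch, and then take the median across batches. On $[0,1]$, the median of a good batch has exactly the distribution function of a fixed symmetric variable shifted by that batch's mass of the set. This identity removes the need to fit mixtures of binomials or to bound the distance between them. The rest is Chebyshev's inequality, Hoeffding's inequality, and the original reduction to sets. As a by-product, the number of batches drops from $O((n+k)/\eps^2)$ to $O(n/\eps^2)$, and the algorithm needs to know neither $\eps$ nor $\eta$.
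\end{abstract}

\section{Introduction}

Suppose that a manufacturer wants to know how often each of $n$ error codes occurs in a large fleet of devices. Each device uploads a short log, which says little on its own, so the logs must be pooled. The devices do not behave quite alike, however, and a few have been compromised and will upload whatever misleads the most. The manufacturer has one advantage: the corruption comes in whole logs, and every other log is entirely genuine.

Qiao and Valiant~\cite{QV18} formalized this problem as \emph{learning from untrusted batches} and determined what the advantage is worth. If an $\eps$ fraction of the sources is malicious and each source supplies $k$ samples, then the unavoidable error due to the adversary is of order $\eps/\sqrt{k}$, rather than $\eps$. The purpose of this paper is to give a much simpler proof of their main theorem, the upper bound.

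We first state the result and the idea of its proof, then compare it with earlier work and mention what it leaves open.

\subsection{Summary of Results}

\begin{theorem}\label{thm:main}
Fix a distribution $p$ on $[n]$, an integer $k\ge 1$, and parameters $\eps\in(0,1/6]$, $\eta\ge 0$ and $\delta\in(0,1)$. Let
\[
  m\ \ge\ \frac{n+\ln(1/\delta)}{\eps^2}
\]
batches be drawn independently, each consisting of at least $k$ i.i.d.\ samples from its own distribution within total variation distance $\eta$ of $p$. An adversary then inspects the batches and replaces at most $\eps m$ of them arbitrarily. There is an algorithm that, given the resulting batches, runs in time $\poly(2^n,k,m)$ and with probability at least $1-\delta$ outputs a distribution $q$ with
\[
  \tfrac12\|p-q\|_1\ \le\ 2\eta+\frac{40\,\eps}{\sqrt{k}}.
\]
The algorithm is not given $\eps$, $\eta$ or $\delta$.
\end{theorem}

This contains Theorem~1.1 of~\cite{QV18}, which gives error $O(\eta+\eps/\sqrt{k})$ for $\eps<1/900$ and $\eta>0$, using $O((n+k+\log(1/\delta))/\eps^2)$ batches and time $\poly(2^n,k,1/\eps,1/\eta,\log(1/\delta))$. The adversary there adds bad batches after seeing the good ones. That is a special case of ours: fill the bad positions with dummy batches drawn from $p$, and let the adversary replace exactly those. The error is optimal up to a constant factor~\cite[Theorem~1.2]{QV18}.

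As in~\cite{QV18}, it is enough to estimate the mass $p(S)$ of every set $S$. A natural attempt is to compute the frequency of $S$ in each batch and take the median of these frequencies. But the answer is always a multiple of $1/k$, so its error can be $1/(2k)$, which is too large when $\eps\ll 1/\sqrt{k}$.

The remedy is to add noise. If $X$ is a bit with mean $\theta$, and $U$ is independent and uniform on $[-1,1]$, then for every $t\in[0,1]$,
\begin{equation}\label{eq:dither}
  \Pr[X+U\le t]
  =(1-\theta)\,\frac{1+t}{2}+\theta\,\frac{t}{2}
  =\frac{1+t-\theta}{2}
  =\Pr[\theta+U\le t].
\end{equation}
No threshold in $[0,1]$ can therefore tell the random bit $X$ from the constant $\theta$, once the noise is added. Whether a median lies below $t$ depends only on which of the numbers lie below $t$. So we may analyze medians as though every sample were its own mean plus uniform noise. The median of $k$ such samples is centered exactly at $\theta$ and has spread about $1/\sqrt{k}$. Corrupting an $\eps$ fraction of the batches shifts the median across batches by an $\eps$ fraction in rank, and hence by about $\eps/\sqrt{k}$ in value.

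\subsection{Related Work}

Three lines of work bear on the proof.

\paragraph{Learning from Untrusted Batches.}
The reduction to sets, and the linear program that turns the $2^n$ estimates into a distribution, are taken from~\cite{QV18}. What we replace is the estimator for a single set, where the difficulty of that proof lies. Qiao and Valiant learn the histogram of the batch counts, and then solve one linear program per candidate interval to fit a mixture of binomials with parameters on a grid (Lemma~3.1, in the numbering of the arXiv version). Correctness rests on a lower bound for the distance between two such mixtures (Lemma~B.3). That bound is proved by a case analysis on $k$, on the success probability and on the gap, with three further lemmas and Stirling's formula (Lemmas~A.2--A.4). Lemma~\ref{lem:est} below takes the place of all five lemmas.

Later work has concentrated on running time. Chen, Li and Moitra~\cite{CLM20} gave a quasi-polynomial algorithm, and Jain and Orlitsky~\cite{JO20} and Kamath et al.~\cite{KMMMU26} gave polynomial ones. Their error bounds are $O(\eta+\eps\sqrt{\log(1/\eps)/k})$, so they do not imply the theorem considered here. The plain median of batch frequencies appears in~\cite{JO20} as a coarse estimate, of accuracy $O(1/\sqrt{k})$. For $n=2$ and $\eta=0$, under Huber contamination, Cho, Luo and Gao~\cite{CLG25} found the optimal error at each value of the parameter. Their estimator, based on total variation learning, also does not need to know $\eps$.

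\paragraph{Distances between Product Distributions.}
Kontorovich~\cite{Kon24} proved a general lower bound on the total variation distance between product measures, which includes the $\sqrt{k}$ growth exploited in~\cite{QV18}. His proof uses a random map, due to Steinke, that sends two given Bernoulli distributions to a pair symmetric about $1/2$. It continues with a likelihood ratio calculation and a Khintchine-type inequality. The map $X\mapsto\ind{X+U\le t}$ in~\eqref{eq:dither} is a close relative of Steinke's. Kontorovich's bound could be used to shorten the appendix of~\cite{QV18}, but one would still have to extend it to mixtures and to construct and analyze an estimator. In our argument the same noise serves all thresholds $t$ at once, so the symmetrization itself supplies the estimator. No bound on product distances is used, and one follows as a corollary (Appendix~\ref{sec:tensor}).

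\paragraph{Dithering and Robust Aggregation.}
Adding uniform noise to make a threshold respond linearly is the classical technique of \emph{dithering}; see~\cite{GS93}. In distributed optimization, Yin et al.~\cite{YCRB18} analyzed the median of batch means, with an error term of order $1/k$ like the one above. Chen et al.~\cite{CCSWH20} proposed adding symmetric noise to bring a median close to a mean, with a gap that vanishes as the noise grows, and Jin et al.~\cite{JHHDW20} took majority votes of randomized signs. Bernstein et al.~\cite{BZAA19} analyzed majority votes with faulty workers through Gauss's inequality for unimodal distributions, of which our inequality~\eqref{eq:slope} is a crude form. The ingredients of our proof are thus familiar. The contribution is the observation that a dithered median \emph{inside each batch} turns the problem of~\cite{QV18} into an exact location problem. We are not aware of an earlier proof along these lines.

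\subsection{Future directions and discussion}

\paragraph{Running time.}
Our algorithm, like the original one, takes time exponential in $n$. The statistical query lower bound of~\cite{KMMMU26} is evidence that the optimal error cannot be reached in polynomial time. We do not address the second algorithm of~\cite{QV18}, which treats $\eta=0$ in time exponential in $k$ instead.

\paragraph{Sets of small mass.}
The added noise has constant variance whatever the value of $p(S)$. This is why all values can be treated alike, but it gives up the better rates that are possible when $p(S)$ is near $0$ or $1$~\cite{CLG25}. It would be interesting to obtain those rates by an equally short argument.

\subsection{Organization of Paper}

Section~\ref{sec:alg} contains the whole proof of Theorem~\ref{thm:main}. The two appendices are not needed for it. Appendix~\ref{sec:det} makes the algorithm deterministic, and Appendix~\ref{sec:tensor} derives the tensorization inequality of~\cite{QV18}.

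\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $p(S)=\sum_{a\in S}p_a$. The total variation distance is
\[
  \Delta(p,q)=\tfrac12\|p-q\|_1=\max_{S\subseteq[n]}|p(S)-q(S)|.
\]
Before corruption, batch $i$ is drawn from a distribution $p^{(i)}$ with $\Delta(p^{(i)},p)\le\eta$. The algorithm keeps the first $k$ samples of each batch and replaces any malformed batch by a fixed tuple, so its input is $x_1,\dots,x_m\in[n]^k$. It treats the batches symmetrically, so their order is irrelevant. The median of $\ell$ numbers is the $\lceil\ell/2\rceil$-th smallest.

We use Hoeffding's inequality~\cite{Hoe63} in the following form: if $Y$ is a sum of $m$ independent random variables with values in $[0,1]$, then $\Pr[Y\le \E Y-\eps m]\le e^{-2\eps^2m}$.

\section{A Median-Based Algorithm}\label{sec:alg}

The following subroutine estimates the mass of one set, for odd $k$.

\medskip
\begin{algorithm}[H]
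\caption{$\est((x_i)_{i\in[m]},S)$}
\KwIn{Batches $x_1,\dots,x_m\in[n]^k$ and a set $S\subseteq[n]$.}
\KwOut{An estimate $\hat p(S)$ of $p(S)$.}
Draw $U_{i,j}$ independently and uniformly from $[-1,1]$, for $i\in[m]$ and $j\in[k]$\;
\For{$i=1,\dots,m$}{
  $Z_i\gets\med_{j\in[k]}\left(\ind{x_{i,j}\in S}+U_{i,j}\right)$\;
}
\Return the point of $[0,1]$ nearest to $\med(Z_1,\dots,Z_m)$\;
\end{algorithm}
\medskip

\begin{lemma}\label{lem:est}
In the setting of Theorem~\ref{thm:main}, let $k$ be odd and fix $S\subseteq[n]$. With probability at least $1-2e^{-2\eps^2m}$, the output of $\est$ satisfies
\[
  |\hat p(S)-p(S)|\le\eta+12\eps/\sqrt{k}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Write $k=2r+1$ and $s=12\eps/\sqrt{k}$. Let $M$ be the median of $k$ independent uniform variables on $[-1,1]$, and let $F(u)=\Pr[M\le u]$.

\paragraph{The noise alone.}
The median equals $u$ when one variable equals $u$, $r$ lie below it and $r$ lie above it. So the density of $M$ on $[-1,1]$ is proportional to $(1+u)^r(1-u)^r=(1-u^2)^r$. Hence $M$ is symmetric, $F(0)=1/2$, and $F$ is concave on $[0,\infty)$. Moreover $\E M^2=1/(k+2)$, because
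\[
  \int_{-1}^{1}\bigl(1-(k+2)u^2\bigr)(1-u^2)^r\,du
  =\Bigl[u(1-u^2)^{r+1}\Bigr]_{-1}^{1}=0.
\]
Chebyshev's inequality gives $\Pr[|M|>2/\sqrt{k}]\le 1/4$, so $F(2/\sqrt{k})\ge 7/8$ by symmetry. Since $s=6\eps\cdot 2/\sqrt{k}$ and $6\eps\le1$, concavity gives
\begin{equation}\label{eq:slope}
  F(s)\ \ge\ \frac12+6\eps\cdot\frac38\ \ge\ \frac12+2\eps.
\end{equation}

\paragraph{The median within a batch.}
Let $Z_i^*$ be the value that $Z_i$ would take, with the same noise, on the uncorrupted $i$th batch. The $Z_i^*$ are independent, and $Z_i=Z_i^*$ for all but at most $\eps m$ indices. Put $\theta_i=p^{(i)}(S)$, so that $|\theta_i-p(S)|\le\eta$.

The median of $k$ numbers is at most $t$ exactly when more than half of them are. For $t\in[0,1]$, identity~\eqref{eq:dither} says that each of the $k$ independent numbers defining $Z_i^*$ is at most $t$ with the same probability as $\theta_i+U_{i,j}$. Therefore
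\begin{equation}\label{eq:shift}
  \Pr[Z_i^*\le t]=\Pr[\theta_i+M\le t]=F(t-\theta_i)
  \qquad\text{for all }t\in[0,1].
\end{equation}

\paragraph{The median across batches.}
Let $t_\pm=p(S)\pm(\eta+s)$. We show that each of $\hat p(S)\le t_+$ and $\hat p(S)\ge t_-$ fails with probability at most $e^{-2\eps^2m}$.

The first bound is trivial if $t_+>1$. Otherwise $t_+\in[0,1]$, and \eqref{eq:shift} and~\eqref{eq:slope} give, for every $i$,
\[
  \Pr[Z_i^*\le t_+]=F(t_+-\theta_i)\ge F(s)\ge\tfrac12+2\eps.
\]
By Hoeffding's inequality, except with probability $e^{-2\eps^2m}$, more than $(1/2+\eps)m$ of the $Z_i^*$ are at most $t_+$. Then, whatever the adversary has done, more than $m/2$ of the $Z_i$ are at most $t_+$. So their median is at most $t_+$, and so is $\hat p(S)$.

The second bound is trivial if $t_-<0$. Otherwise $t_-\in[0,1]$, the symmetry of $M$ gives $\Pr[Z_i^*>t_-]=F(\theta_i-t_-)\ge F(s)$, and the same count applies.
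\end{proof}

It remains to combine the estimates, which we do essentially as in~\cite{QV18}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $k$ is odd. Compute $\hat p(S)$ for every $S\subseteq[n]$, with the noise rounded down to $\lceil\log_2(km)\rceil$ binary places so that all numbers have short representations. The rounding moves every median, and hence $\hat p(S)$, by at most $1/(km)\le\eps/\sqrt{k}$. Output a distribution $q$ on $[n]$ that minimizes
\[
  D(q)=\max_{S\subseteq[n]}|q(S)-\hat p(S)|.
\]
This is a linear program with $n+1$ variables and $O(2^n)$ constraints, so the total time is $\poly(2^n,k,m)$.

By Lemma~\ref{lem:est} and a union bound, $D(p)\le\eta+13\eps/\sqrt{k}$ except with probability
\[
  2^{n+1}e^{-2\eps^2m}\le 2^{n+1}e^{-2n}\delta^2\le\delta.
\]
When this bound holds,
\[
  \Delta(p,q)\le D(p)+D(q)\le 2D(p)\le 2\eta+26\eps/\sqrt{k}.
\]
If $k$ is even, discard one sample from each batch. Since $k-1\ge k/2$ and $26\sqrt2<40$, the theorem follows.
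\end{proof}

\appendix

\section{A Deterministic Algorithm}\label{sec:det}

The algorithm of~\cite{QV18} uses no random bits. Ours can do without them too, by averaging over the noise. Let $k$ be odd, and let $c_i$ be the number of samples of $x_i$ that lie in $S$. For $t\in[0,1]$, define
\[
  w_i(t)=\Pr[Z_i\le t\mid x_i]
  =\Pr\left[B\left(c_i,\tfrac t2\right)+B\left(k-c_i,\tfrac{1+t}2\right)>\tfrac k2\right],
\]
where the two binomial variables are independent. The sum $W(t)=\sum_i w_i(t)$ is nondecreasing in $t$, and can be computed exactly in polynomial time at rational $t$. Put $h=1/(km)$, and let $\tilde p(S)$ be the least $t\in\{0,h,2h,\dots,1\}$ with $W(t)\ge m/2$, or $1$ if there is none.

\begin{lemma}\label{lem:det}
In the setting of Lemma~\ref{lem:est}, with probability at least $1-2e^{-2\eps^2m}$,
\[
  |\tilde p(S)-p(S)|\le\eta+13\eps/\sqrt{k}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
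Let $t_\pm$ be as before, and let $w_i^*$ be the function $w_i$ computed from the uncorrupted batch. For fixed $t\in[0,1]$, the variables $w_i^*(t)$ are independent, lie in $[0,1]$, and have means $F(t-\theta_i)$ by~\eqref{eq:shift}. Their sum differs from $W(t)$ by at most $\eps m$.

If $t_+\le1$, then each $w_i^*(t_+)$ has mean at least $1/2+2\eps$ by~\eqref{eq:slope}. Hoeffding's inequality gives $W(t_+)>m/2$ except with probability $e^{-2\eps^2m}$, and then $\tilde p(S)\le t_++h$ by monotonicity. If $t_-\ge0$, the same argument applied to $1-w_i^*(t_-)$ gives $W(t_-)<m/2$, and then $\tilde p(S)\ge t_-$. The respective bounds are trivial when $t_+>1$ or $t_-<0$. Finally, $h\le\eps/\sqrt{k}$.
\end{proof}

Using $\tilde p$ in place of $\hat p$ in the proof of Theorem~\ref{thm:main} gives a deterministic algorithm with the same guarantees.

\section{Tensorization as a Corollary}\label{sec:tensor}

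The following inequality implies Lemma~B.2 of~\cite{QV18}. Up to constants, it is also a special case of the main theorem of~\cite{Kon24}.

\begin{lemma}\label{lem:tensor}
For all distributions $P,Q$ on $[n]$ and all $k\ge1$, the $k$-fold products satisfy
\[
  \Delta(P^{\otimes k},Q^{\otimes k})\ \ge\ \tfrac18\min\left\{3,\ \sqrt{k}\,\Delta(P,Q)\right\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
Let $d=\Delta(P,Q)$, and choose $S$ with $P(S)-Q(S)=d$. For odd $k$, let $Z$ be the median of one noisy batch, as in $\est$. By~\eqref{eq:shift}, the event $Z\le P(S)$ has probability $1/2$ under $P^{\otimes k}$ and $F(d)$ under $Q^{\otimes k}$. The noise is independent of the batch, so
\[
  \Delta(P^{\otimes k},Q^{\otimes k})\ \ge\ F(d)-\tfrac12\ \ge\ \tfrac38\min\left\{1,\ d\sqrt{k}/2\right\},
\]
where the last step uses $F(2/\sqrt{k})\ge7/8$ and the fact that $F$ is nondecreasing and concave on $[0,\infty)$. For even $k$, discard one sample and use $k-1\ge k/2$ and $2\sqrt2<3$.
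\end{proof}

\end{document}
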